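\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algrule}{\par\vskip.4\baselineskip\hrule height 1pt\par\vskip.4\baselineskip}

\title{Associative Memory without a Generative Model:\\ Stable Erasure Recovery Implies Linear Error Correction}
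\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An associative memory stores a dataset in a neural network ({\em learning phase}) and recovers any stored message from a corrupted copy by local computations ({\em recall phase}). Designs of exponential capacity often take the dataset to be a subspace of $\R^n$ whose constraints are random or form a good sparse graph. This paper shows that no such model is needed when the errors occur at random positions. We assume only that a message can be recovered, with bounded noise amplification, after a constant fraction of its coordinates is {\em erased} at random. Every such subspace can be stored in a network of $n$ nodes, learned in polynomial time, that corrects $\Omega(n)$ {\em errors} with unknown random positions and adversarial values. In the language of sparse recovery, a statistical restricted isometry property alone makes $\ell_1$ minimization succeed at linear sparsity. We also show that every deterministic $m\times n$ unit-norm tight frame of polynomially small coherence corrects $\Omega(m/\log(2n/m))$ such errors. This is the order attained by Gaussian matrices, and it improves the bound $\Omega(m/\log n)$ of Tropp and of Cand\`es and Plan. The main proof builds a dual certificate by a Brownian walk and couples the coordinates frozen by the walk with a random erasure pattern.
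\end{abstract}

\section{Introduction}
\label{sec:intro}

An associative memory receives a dataset $\cM$ of vectors of length $n$ and must later map a corrupted version of any of them back to the original. The dataset is kept as the edge weights of a network. The recovery algorithm must be {\em neurally feasible}: each node updates its state using only what it receives from its neighbors. Ideally, a network with $O(n)$ nodes stores $\exp(\Omega(n))$ messages, is learned in polynomial time, and corrects $\Omega(n)$ errors.

Hopfield networks \cite{Hop82} store only $O(n/\log n)$ random binary messages exactly \cite{MPRV87}, and exponential capacity requires structure in the dataset. A line of work including \cite{KSS11,KSS14} takes the messages to lie in a subspace. Karbasi et al.\ \cite{KSS14} correct a linear number of random errors, provided that the learned graph of constraints is suitable for message passing. Mazumdar and Rawat give guarantees for learning and recall together. In \cite{MR15} they reduce recall to $\ell_1$ minimization, for subspace models that have the null space property. In \cite{MR17} they consider the kernel of a sparse random matrix, recover that matrix by dictionary learning, and correct $\Omega(n/\mathrm{polylog}\,n)$ adversarial errors by expander decoding. They close by asking for designs that cover wider classes of datasets, such as those with a mixture of sparse and dense constraints.

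The designer of a code can choose a random matrix or an expander \cite{CT05,BGIKS08}, but the designer of a memory does not choose the dataset. So one wants to know which {\em given} subspaces can be stored. For a fixed constraint matrix, the standard guarantees concern errors at random positions. Suppose that the matrix has unit columns, squared operator norm $L$ and coherence $O(1/\log n)$. Tropp \cite{Tro08a,Tro08b} and Cand\`es and Plan \cite{CP09} show that $\ell_1$ methods recover on the order of $n/(L\log n)$ nonzero entries with random positions and signs; see \cite{CR06} for the earlier case of spikes and sines. A related hypothesis is the statistical restricted isometry property \cite{CHJ10,BMW13}, which in one form asks that most submatrices of a given size be well conditioned. Barg et al.\ \cite{BMW13} derive $\ell_1$ recovery from it together with a statistical incoherence condition, which again costs a factor $\log n$. The logarithm comes from a union bound over the coordinates of the least-squares dual certificate. Because of it, the fraction of errors corrected tends to zero.

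Experiments indicate that many deterministic frames perform as well as Gaussian matrices \cite{MJGD13}. Universality theorems support this for the asymptotic mean squared error of regularized estimators \cite{DSL24}, but they do not give exact recovery. The result closest to ours is due to Chen et al.\ \cite{CZJDL26}. They prove exact recovery at linear sparsity on random supports when the constraints are {\em randomly chosen} rows of a flat unitary matrix. Their proof uses a fresh batch of random rows at each step, so it does not apply to a fixed matrix.

In this paper we remove the logarithm for fixed subspaces. Our main theorem assumes only that the dataset can be stably recovered from random erasures, that is, by a decoder that is told where the corruption lies. Any memory that tolerates random errors and is robust to noise in the Euclidean norm needs this property. We prove that it already suffices for correcting a constant fraction of errors with a network of $n$ sign neurons. The constraints need not be sparse, random or incoherent. Our second theorem gives the Gaussian order of error correction for all incoherent tight frames, at every rate. In both results the error values are adversarial but, unlike in \cite{MR15,MR17}, the positions are random. This is unavoidable, since our class contains subspaces of minimum distance $O(\log n)$.

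The recall problem is also related to sparse linear regression. Chandrasekaran et al.\ \cite{CMS25} obtain small prediction error on random supports of size $k$ for arbitrary, possibly ill-conditioned, designs. Their number of measurements is a higher power of $k$. We need a conditioning hypothesis, and obtain exact recovery with $k$ linear in $n$.

Sec.~\ref{sec:prelim} defines the dataset models, states the results and outlines the techniques. Sec.~\ref{sec:proof} proves the main theorem, treating the learning phase in Sec.~\ref{sec:learning} and the recall phase in Sec.~\ref{sec:recall}. Sec.~\ref{sec:incoherent} deals with incoherent constraints. Sec.~\ref{sec:tight} shows that the error rate in the main theorem has the right form and ends with some open questions. The standard inequalities that we use are stated in Appendix~\ref{app:tools}.

\section{Main results and techniques}
\label{sec:prelim}

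For $A\subseteq[n]$ and $x\in\R^n$, the vector $x_A$ agrees with $x$ on $A$ and is zero on $A^c=[n]\setminus A$. A {\em $q$-random set} contains each element of $[n]$ independently with probability $q$. For matrices, $\|\cdot\|$ is the operator norm. The letter $g$ denotes a standard Gaussian vector in $\R^n$, and logarithms are natural.

\subsection{Model for datasets}
\label{sec:model}

The dataset is a subspace $\cM\subseteq\R^n$. Any other dataset, such as a set of binary vectors, is stored by storing its span. During recall we observe
\[
y=x+e,\qquad x\in\cM,\qquad e_{S^c}=0,
\]
where $S$ is a $q$-random set that is unknown to the network. An adversary may choose both $x$ and $e$ after seeing $S$ and the network.

\subsubsection{Stable datasets}

\begin{definition}
Let $0<\alpha\le1$. A set $A\subseteq[n]$ is {\em $\alpha$-safe} if $\|x_{A^c}\|_2\ge\alpha\|x\|_2$ for all $x\in\cM$. The subspace $\cM$ is {\em $(\eps,\alpha,\beta)$-stable} if an $\eps$-random set is $\alpha$-safe with probability at least $1-\beta$.
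\end{definition}

Subsets of safe sets are safe, so stability is preserved when $\eps$ decreases. It is also preserved when arbitrary further constraints, sparse or dense, are imposed on $\cM$.

\begin{remark}[Stability is necessary for robust recall]
Suppose that some map $\mathrm{Dec}$, which may depend on $S$ and need not be efficient, satisfies $\|\mathrm{Dec}(x+e+v)-x\|_2\le\|v\|_2/\alpha$ for all $x\in\cM$, all $e$ supported on $S$ and all $v\in\R^n$. Then $\mathrm{Dec}(0)=0$. Taking $e=-x_S$ and $v=-x_{S^c}$ shows that $S$ is $\alpha$-safe. Conversely, if $S$ is $\alpha$-safe, least squares on the coordinates outside $S$ is such a map.
\end{remark}

\begin{remark}[Statistical restricted isometry]
\label{rem:strip}
Let $\cM=\ker B$ with $\|B\|\le1$. Suppose that the columns of $B$ indexed by $A$ satisfy $\|Bu_A\|_2\ge\alpha\|u_A\|_2$ for all $u$. For $x\in\cM$ we get $\alpha\|x_A\|_2\le\|Bx_{A^c}\|_2\le\|x_{A^c}\|_2$, so $A$ is $(\alpha/\sqrt2)$-safe. Thus $\ker B$ is stable whenever a random set of a linear number of columns is well conditioned with high probability.
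\end{remark}

\subsubsection{Datasets with incoherent constraints}
\label{sec:model-inc}

In the second model $\cM\subseteq\ker B$, where $B\in\R^{m\times n}$ is a fixed matrix with unit columns $b_1,\dots,b_n$. We write
\[
L=\|B\|^2\in[1,n],\qquad \mu=\max_{i\ne j}|\ip{b_i}{b_j}|.
\]
If the columns form a tight frame, then $L=n/m$. The matrix $B$ is used only in the analysis and is not known to the learner.

\subsection{Our main results}
\label{sec:main}

We call a set $S$ {\em correctable} if it has the null space property
\begin{equation}
\label{eq:nsp}
\|x_S\|_1\le\tfrac14\|x\|_1\qquad\text{for all }x\in\cM.
\end{equation}
When $\cM=\ker B$, this implies that $\ell_1$ minimization recovers every vector $e$ supported on $S$ from $Be$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\cM\subseteq\R^n$ be any $(\eps,\alpha,\beta)$-stable subspace, where $0<\eps\le\alpha^2/4$ and $0<\beta\le1/40$, and let
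\[
q\le\eps^{C/\alpha^2}.
\]
Then a $q$-random set $S$ is correctable with probability at least $1-4\beta$.

Moreover, $\cM$ can be stored in a network of $n$ nodes, learned in polynomial time from any spanning set. Whenever $S$ is correctable, for all $x\in\cM$ and all $e$ supported on $S$, the state of the network after $t$ rounds on input $y=x+e$ satisfies
\[
\|x^{(t)}-x\|_2\le 2\|y\|_1\exp(-t/(8n)).
\]
\end{theorem}

The rate $q$ does not depend on $n$. For constant $\eps$ and $\alpha$, the memory therefore corrects $\Omega(n)$ errors, whatever the dimension of $\cM$ and the form of its constraints. If the messages have integer entries, rounding gives $x$ exactly after $O(n\log(2+\|y\|_1))$ rounds.

The heart of the proof is a bound that is independent of the dimension: with probability at least $1-2\beta$, a standard Gaussian vector lies within $\ell_\infty$ distance $O(\alpha^{-1}\sqrt{\log(1/\eps)})$ of $\cM^\perp$. The trivial bound is of order $\sqrt{\log n}$. We reveal the Gaussian vector gradually as a Brownian motion, and freeze each coordinate when it reaches a threshold, as in the walk of Lovett and Meka \cite{LM15}. To keep coordinates frozen, we add corrections from $\cM^\perp$. These corrections are bounded as long as the frozen set is safe.

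The difficulty is that the frozen set is built adaptively, whereas stability concerns only independent erasures. We add noise that completes the walk to an isotropic Gaussian vector. This completion is a known device for comparing martingales with Gaussian vectors in the convex order (see \cite{EL14}). We use it to construct a coupling. The large coordinates of the completed vector form an independent erasure pattern, and this pattern contains each frozen coordinate with conditional probability close to one. So an unsafe frozen set would produce an unsafe random set.

The error positions need not be independent.

\begin{corollary}[Correlated positions]
\label{cor:spread}
Let $\cM$ be as in Theorem~\ref{thm:main}, let $0<\delta\le1$, and let $q=\delta\eps^{C'/\alpha^2}$ for a suitable absolute constant $C'$. Let $S$ be any random set with $\PP\{J\subseteq S\}\le q^{|J|}$ for all $J\subseteq[n]$. Then $S$ is correctable with probability at least $1-\delta/2$.
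\end{corollary}

Theorem~\ref{thm:main} is meant for datasets with a linear number of constraints. For incoherent constraints, the next result applies at every rate.

\begin{theorem}[Incoherent constraints]
\label{thm:inc}
There is an absolute constant $c>0$ with the following property. Fix $0<\gamma\le1$ and let $n$ be large enough in terms of $\gamma$. Let $\cM$, $L$ and $\mu$ be as in Sec.~\ref{sec:model-inc}, and assume that
\[
\mu\le n^{-\gamma}\qquad\text{or}\qquad \mu\le\frac{10^{-8}}{L^4\log^{3/2}n}.
\]
If $q\le c\gamma/(L\log(2L))$, then a $q$-random set is correctable with probability at least $1-n^{-10}$. The network of Theorem~\ref{thm:main} then recalls every message, with the same convergence bound.
\end{theorem}

For a tight frame, this gives $\Omega(m/\log(2n/m))$ errors. The theorem covers, for example, all real equiangular tight frames and all unions of real mutually unbiased bases. A concrete dataset is $\{(u,Uu):u\in\R^{n/2}\}$, where $U$ is a normalized Hadamard matrix. Here $B=[\,U\ \ {-I}\,]$, $L=2$ and $\mu=\sqrt{2/n}$, so the memory corrects $\Omega(n)$ errors. The results of \cite{Tro08a,Tro08b,CP09} give order $n/\log n$.

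The proof, in Sec.~\ref{sec:incoherent}, repeatedly clips a certificate and corrects the excess, as in \cite{CT05,CZJDL26}. The matrix offers no fresh randomness for the successive steps. We obtain it from the Maurey--Pisier inequality, which replaces the excess by an independent Gaussian vector on the same support.

\begin{remark}[Sparse dictionary model]
Theorem~\ref{thm:inc} also gives a recall phase for the union-of-subspaces model proposed in \cite{MR17}, when the dictionary $D$ is known. Let $y=Da+e$. Then $(0,y)=(-a,Da)+(a,e)$, and the first summand lies in $\ker[\,D\ \ I\,]$. Suppose that $[\,D\ \ I\,]$ satisfies the hypotheses with $L=O(1)$. Then the network for this kernel recovers $Da$, even when $a$ and $e$ both have random supports of a small constant density.
\end{remark}

Finally, for $\ell_1$ decoding, the rate in Theorem~\ref{thm:main} is optimal up to the constant in the exponent.

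\begin{theorem}
\label{thm:tight}
Fix $0<\alpha\le1/4$ and $0<\eps\le\alpha^2/4$, and let $q=\eps^{1/(320\alpha^2)}$. For all large $n$, there is an $(\eps,\alpha,1/n)$-stable subspace $\cM\subseteq\R^n$ of minimum distance $O(\log n)$ with the following property. With probability $1-o(1)$, a $q$-random set supports an error vector $e$ for which the message $0$ does not minimize $\|e-x\|_1$ over $x\in\cM$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Learning phase of the memory}
\label{sec:learning}

The network has one node for each coordinate. Its weight matrix is the orthogonal projection $Q$ onto $\cM$, which is the classical projection rule \cite{PGD85}. To learn $Q$, start from $Q=0$. For each training message $x$, compute $r=x-Qx$, and if $r\ne0$ set
\[
Q\leftarrow Q+\frac{rr^T}{\|r\|_2^2}.
\]
This is Gram--Schmidt orthogonalization, so $Q$ is always the projection onto the span of the messages seen so far. Each message costs $O(n^2)$ arithmetic operations. No particular basis of constraints has to be identified.

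\subsection{Recall phase of the memory}
\label{sec:recall}

We first show that random sets are correctable and then analyze the decoding algorithm. Define
\[
\cK=\{x\in\cM:\|x\|_1\le1\},\qquad F(u)=\max_{x\in\cK}\ip{u}{x},\qquad Z(S)=\max_{x\in\cK}\|x_S\|_1.
\]
A set $S$ is correctable exactly when $Z(S)\le1/4$. The function $F$ is a seminorm with $F(u)\le\|u\|_\infty$, and $F(u)=F(u')$ whenever $u-u'\in\cM^\perp$. We often use the bound $\PP\{|g_1|\ge r\}\le\exp(-r^2/2)$ for $r\ge0$.

\subsubsection{Gaussian width of a stable dataset}

\begin{lemma}
\label{lem:extension}
If $A$ is $(1/\kappa)$-safe, there is an $n\times n$ matrix $T_A$ with $\|T_A\|\le\kappa$ such that, for every $u\in\R^n$,
\[
(T_Au)_A=0\qquad\text{and}\qquad u-T_Au\in\cM^\perp.
\]
\end{lemma}

\begin{proof}
For $y\in\R^n$, let $E_Ay$ be the minimizer of $\|(y-x)_{A^c}\|_2$ over $x\in\cM$. It is unique because $A$ is safe, and it is linear in $y$. The vector $(E_Ay)_{A^c}$ is an orthogonal projection of $y$, so $\|E_Ay\|_2\le\kappa\|(E_Ay)_{A^c}\|_2\le\kappa\|y\|_2$. Also, $E_A$ fixes $\cM$ pointwise and vanishes on vectors supported on $A$. Put $T_A=E_A^T$. Its rows indexed by $A$ are zero, and $\ip{T_Au}{x}=\ip{u}{E_Ax}=\ip{u}{x}$ for all $x\in\cM$.
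\end{proof}

\begin{proposition}
\label{prop:width}
Let $\cM$ be $(\eps,\alpha,\beta)$-stable with $\eps\le\alpha^2/4$, and let $\tau=\frac4\alpha\sqrt{2\log(1/\eps)}$. Then
\[
\PP\{F(g)>\tau\}\le2\beta.
\]
\end{proposition}

\begin{proof}
Let $\kappa=2/\alpha$. For each $(\alpha/2)$-safe set $A$, take $T_A$ from Lemma~\ref{lem:extension}. For all other sets, put $T_A=0$.

\medskip\noindent{\em Step 1: the walk.} Let $W$ be a standard Brownian motion in $\R^n$. Define a process $Y$ and its frozen set $A_t$ by
\[
Y(0)=0,\qquad dY(t)=T_{A_t}\,dW(t),\qquad A_t=\{j:|Y_j(t)|=\tau\}.
\]
Explicitly, start with $t_0=0$ and $A_0=\emptyset$. From time $t_i$, let $Y(t)=Y(t_i)+T_{A_{t_i}}(W(t)-W(t_i))$, until the first time $t_{i+1}$ at which a coordinate outside $A_{t_i}$ reaches $\pm\tau$. Frozen coordinates do not move. Hence $A_t$ increases with $t$, there are at most $n$ such times, and $\|Y(t)\|_\infty\le\tau$ for all $t$.

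Let $A$ be the frozen set at time $1$. If $A$ is $(\alpha/2)$-safe, so are all earlier frozen sets. In that case Lemma~\ref{lem:extension} gives $W(1)-Y(1)\in\cM^\perp$, and
\[
F(W(1))=F(Y(1))\le\tau.
\]
Since $W(1)$ is a standard Gaussian vector, it remains to prove that
\begin{equation}
\label{eq:unsafe}
\PP\{A\text{ is not $(\alpha/2)$-safe}\}\le2\beta.
\end{equation}

\medskip\noindent{\em Step 2: an independent erasure pattern.} Let $W'$ be a standard Brownian motion independent of $W$, and set
\[
N(t)=\int_0^t\big(\kappa^2I-T_{A_s}T_{A_s}^T\big)^{1/2}\,dW'(s).
\]
The square root exists because $\|T_{A_s}\|\le\kappa$. In the filtration of $(W,W')$, the process $Y+N$ is a continuous martingale with quadratic covariation $\kappa^2tI$. By L\'evy's characterization, $Y(1)+N(1)$ has the law of $\kappa g$. Therefore
\[
R=\{j:|Y_j(1)+N_j(1)|\ge\tau/2\}
\]
is a $p$-random set, where $p\le\exp(-\tau^2/(8\kappa^2))=\eps$. By stability,
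\begin{equation}
\label{eq:Rsafe}
\PP\{R\text{ is not $\alpha$-safe}\}\le\beta.
\end{equation}
Now condition on the whole path $W$, which determines $Y$ and all the sets $A_s$. Conditionally, $N(1)$ is a centered Gaussian vector whose covariance is at most $\kappa^2I$. If $j\in A\setminus R$, then $|N_j(1)|>\tau/2$. Hence
\begin{equation}
\label{eq:cover}
\PP\{j\notin R\mid W\}\le\exp(-\tau^2/(8\kappa^2))=\eps\qquad\text{for every }j\in A.
\end{equation}

\medskip\noindent{\em Step 3: transferring a witness.} For each set that is not $(\alpha/2)$-safe, fix in advance a unit vector of $\cM$ that witnesses this. Suppose that $A$ is such a set and $x$ is its witness. Then $x$ is determined by $W$, and $\|x_{A^c}\|_2^2<\alpha^2/4$. By \eqref{eq:cover},
\[
\E\big[\|x_{A\setminus R}\|_2^2\,\big|\,W\big]=\sum_{j\in A}x_j^2\,\PP\{j\notin R\mid W\}\le\eps\le\alpha^2/4.
\]
By Markov's inequality, $\|x_{A\setminus R}\|_2^2\le\alpha^2/2$ with conditional probability at least $1/2$. When this happens,
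\[
\|x_{R^c}\|_2^2\le\|x_{A^c}\|_2^2+\|x_{A\setminus R}\|_2^2<\alpha^2,
\]
so $R$ is not $\alpha$-safe. Thus the probability in \eqref{eq:Rsafe} is at least half of the probability in \eqref{eq:unsafe}. This proves \eqref{eq:unsafe}.
\end{proof}

For $\beta\le1/40$, Proposition~\ref{prop:width} and Borell's lemma (Proposition~\ref{prop:tools}(a)) give
\begin{equation}
\label{eq:excess}
\E\big(F(g)/\tau-1\big)_+\le\int_1^\infty(4\beta)^{(1+r)/2}\,dr=\frac{8\beta}{\log(1/(4\beta))}\le4\beta.
\end{equation}
In particular, $\E F(g)\le2\tau$.

\subsubsection{Null space property on a random set}

The next lemma passes from adversarial error values to random signs. It is a standard symmetrization and contraction argument; a Gaussian version is used in \cite{CZJDL26}. It holds for every subspace.

\begin{lemma}
\label{lem:sym}
Let $S$ be $q$-random and let $\zeta$ be an independent uniform vector in $\{\pm1\}^n$. For every convex nondecreasing $\Psi:\R\to\R$,
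\[
\E\,\Psi(Z(S)-q)\le\E\,\Psi(2F(\zeta_S)).
\]
If $q=\PP\{|g_1|>b\}$ with $b>0$, the right side is at most $\E\,\Psi(2F(g)/b)$.
\end{lemma}

\begin{proof}
Let $\xi$ be the indicator vector of $S$, and let $\xi'$ be an independent copy. Since $\|x\|_1\le1$ on $\cK$, we have $Z(S)-q\le\max_{x\in\cK}\sum_j(\xi_j-q)|x_j|$. Jensen's inequality, the symmetry of $\xi_j-\xi_j'$ and the convexity of $\Psi$ give
\[
\E\,\Psi(Z(S)-q)\le\E\,\Psi\Big(\max_{x\in\cK}\sum_j\zeta_j(\xi_j-\xi'_j)|x_j|\Big)\le\E\,\Psi\Big(2\max_{x\in\cK}\sum_j\zeta_j\xi_j|x_j|\Big).
\]
Conditionally on $\xi$, the contraction principle (Proposition~\ref{prop:tools}(b)) removes the absolute values. This proves the first claim.

For the second, put $u_j=\sgn(g_j)$ if $|g_j|>b$, and $u_j=0$ otherwise. Then $u$ has the law of $\zeta_S$, and $\E[g\mid u]=b'u$ with $b'=\E[\,|g_1|\mid|g_1|>b\,]\ge b$. Hence $F(u)\le\E[F(g)\mid u]/b$, and Jensen's inequality completes the proof.
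\end{proof}

\begin{proposition}
\label{prop:nsp}
Under the hypotheses of Theorem~\ref{thm:main} with $C=12800$, a $q$-random set is correctable with probability at least $1-4\beta$.
\end{proposition}

\begin{proof}
Let $b=20\tau$ and $q_0=\PP\{|g_1|>b\}$. Since $b\ge2$, we have
\[
\eps^{12800/\alpha^2}=\exp(-b^2)\le q_0\le1/20.
\]
The function $Z$ is increasing in $S$, so it suffices to treat $q=q_0$. Take $\Psi(r)=(10r-1)_+$. If $Z(S)>1/4$, then $Z(S)-q>1/5$ and $\Psi(Z(S)-q)\ge1$. By Lemma~\ref{lem:sym} and \eqref{eq:excess},
\[
\PP\{Z(S)>1/4\}\le\E\,\Psi(2F(g)/b)=\E\big(F(g)/\tau-1\big)_+\le4\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spread}]
We may assume that $\cM\ne\{0\}$. Let $K\ge1$ be the constant in Proposition~\ref{prop:tools}(e). Put $b=40K\tau$ and $p=\PP\{|g_1|>b\}$, and let $X$ be $p$-random. Then $\exp(-b^2)\le p\le1/(10K)$. Lemma~\ref{lem:sym} with $\Psi(r)=r$ gives
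\[
\E Z(X)\le p+4\tau/b\le1/(5K).
\]
By Proposition~\ref{prop:tools}(e), there is a family $\cG$ with $\sum_{J\in\cG}p^{|J|}\le1/2$ such that every set that is not correctable contains a member of $\cG$. No member of $\cG$ is empty. With $C'=51200K^2$ we have $q\le\delta p$, so the failure probability is at most $\sum_{J\in\cG}(\delta p)^{|J|}\le\delta/2$.
\end{proof}

\subsubsection{Iterative decoding algorithm}

The recall algorithm is given in Fig.~\ref{fig:recall}. In each round, every node compares its state with its input and sends the sign of the difference to its neighbors. This is the subgradient method for $\min_{x\in\cM}\|y-x\|_1$ with geometrically decreasing steps, and its analysis follows Goffin \cite{Gof77}.

\begin{figure}[t]
\algrule
\textbf{Recall with sign neurons}
\algrule
\begin{algorithmic}[1]
\REQUIRE The query $y$, the weights $Q$, and a bound $\rho_0$ on the Euclidean norm of the message (by default $\rho_0=2\|y\|_1$).
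\STATE Set $x^{(0)}=0$.
\FOR{$t=0,1,2,\dots$}
\STATE Each node $j$ sends $s_j=\sgn(y_j-x_j^{(t)})\in\{-1,0,1\}$ to its neighbors.
\STATE Each node $i$ sets $x_i^{(t+1)}=x_i^{(t)}+\frac{\rho_t}{2n}\sum_jQ_{ij}s_j$, where $\rho_t=\rho_0\big(1-\frac1{8n}\big)^t$.
\ENDFOR
\end{algorithmic}
\algrule
\caption{The recall algorithm used for all datasets in this paper.}
\label{fig:recall}
\end{figure}

\begin{proposition}
\label{prop:recall}
Let $S$ be correctable, let $x\in\cM$, and let $y=x+e$ with $e$ supported on $S$. Then $\|x^{(t)}-x\|_2\le\rho_t$ for all $t$.
\end{proposition}

\begin{proof}
By \eqref{eq:nsp}, $\|x\|_2\le\|x\|_1\le\frac43\|x_{S^c}\|_1\le2\|y\|_1$. So the claim holds for $t=0$. Assume that it holds for $t$, and write $h=x-x^{(t)}\in\cM$ and $\eta=\rho_t/(2n)$. For $j\notin S$ we have $s_j=\sgn(h_j)$. Therefore
\[
\ip{h}{Qs}=\ip{h}{s}\ge\|h\|_1-2\|h_S\|_1\ge\tfrac12\|h\|_1\ge\tfrac12\|h\|_2.
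\]
Also $\|Qs\|_2^2\le n$, and the function $r\mapsto r^2-\eta r$ attains its maximum on $[0,\rho_t]$ at $\rho_t$. It follows that
\[
\|h-\eta Qs\|_2^2\le\|h\|_2^2-\eta\|h\|_2+\eta^2n\le\rho_t^2\Big(1-\frac1{4n}\Big)\le\rho_{t+1}^2.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} follows from Sec.~\ref{sec:learning} and Propositions~\ref{prop:nsp} and~\ref{prop:recall}.

\begin{remark}[Dense noise]
Let $S$ be correctable and let $y=x+e+v$, where $v$ is arbitrary. Let $\hat x$ minimize $\|y-\hat x\|_1$ over $\cM$, and put $h=x-\hat x$. By \eqref{eq:nsp},
\[
\|e\|_1+\tfrac12\|h\|_1-\|v\|_1\le\|e+v+h\|_1\le\|e+v\|_1\le\|e\|_1+\|v\|_1.
\]
Hence $\|\hat x-x\|_1\le4\|v\|_1$. In particular, when $v=0$, one linear program recovers $x$ exactly.
\end{remark}

\section{Proof of Theorem~\ref{thm:inc}: Datasets with incoherent constraints}
\label{sec:incoherent}

We keep the notation $\cK$, $F$ and $Z$ of Sec.~\ref{sec:recall}. The matrix $H=B^TB-I$ satisfies
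\[
|H_{ij}|\le\mu,\qquad\|H\|\le L,\qquad\sum_jH_{ij}^2\le\|B^Tb_i\|_2^2\le L.
\]
For $x\in\cM$ we have $Hx=-x$. Consequently,
\begin{equation}
\label{eq:reflect}
F(u)=F(Hu)\quad\text{for all }u\in\R^n,\qquad\text{and}\qquad\|x\|_\infty\le\mu\quad\text{for all }x\in\cK.
\end{equation}
For a set $A\subseteq[n]$, define
\[
\omega(A)=\E F(g_A),\qquad\sigma(A)=\max_i\Big(\sum_{j\in A}H_{ij}^2\Big)^{1/2}.
\]
Each coordinate of $Hg_A$ is a centered Gaussian variable with variance at most $\sigma(A)^2$. Since $F\le\|\cdot\|_\infty$ and $\sqrt{2\log(2n)}\le2\sqrt{\log n}$, we obtain
\begin{equation}
\label{eq:crude}
\omega(A)\le2\min\{1,\sigma(A)\}\sqrt{\log n}.
\end{equation}
This is the usual estimate, with its logarithmic loss. The following lemma replaces $A$ by a random set for which $\sigma$ is much smaller.

\begin{lemma}
\label{lem:step}
Fix $A\subseteq[n]$, $\tau>0$ and $\sigma_0>0$ with $\sigma(A)\le\sigma_0$. Let $A'=\{j:|(Hg_A)_j|>\tau\}$. Then
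\begin{equation}
\label{eq:step1}
\omega(A)\le\tau+2L\,\E\,\omega(A').
\end{equation}
Moreover, with probability at least $1-n^{-2}$,
\begin{equation}
\label{eq:step2}
\sigma(A')\le\sqrt L\exp\Big(-\frac{\tau^2}{16\sigma_0^2}\Big)+\frac{5\mu L\sqrt{\log n}}{\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(g)$ be obtained by applying $r\mapsto\sgn(r)(|r|-\tau)_+$ to each coordinate of $Hg_A$. Then $\|Hg_A-\Phi(g)\|_\infty\le\tau$, and \eqref{eq:reflect} gives $\omega(A)\le\tau+\E F(\Phi(g))$.

The map $\Phi$ is Lipschitz and odd, so $\E\Phi(g)=0$. Its derivative is almost everywhere $I_{A'}HI_A$, where $I_A$ is the coordinate projection onto $A$. By the Maurey--Pisier inequality (Proposition~\ref{prop:tools}(c)),
\[
\E F(\Phi(g))\le\frac\pi2\,\E F(I_{A'}HI_A\,g'),
\]
where $g'$ is an independent copy of $g$. Given $g$, the vector $I_{A'}HI_Ag'$ is Gaussian with covariance at most $L^2I_{A'}$. Adding a suitable independent centered Gaussian vector gives it the law of $Lg'_{A'}$. By Jensen's inequality, this does not decrease the expectation of $F$. The conditional expectation of $F(I_{A'}HI_Ag')$ is therefore at most $L\,\omega(A')$, which proves \eqref{eq:step1}.

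Next, let $\psi(r)=\min\{1,(2|r|/\tau-1)_+\}$. This function is $(2/\tau)$-Lipschitz, equals $1$ for $|r|\ge\tau$, and vanishes for $|r|\le\tau/2$. Put
\[
f_i(g)=\Big(\sum_jH_{ij}^2\,\psi\big((Hg_A)_j\big)^2\Big)^{1/2},
\]
so that $\sigma(A')\le\max_if_i(g)$. We have $\E f_i^2\le L\exp(-\tau^2/(8\sigma_0^2))$, and $f_i$ is $(2\mu L/\tau)$-Lipschitz. By Proposition~\ref{prop:tools}(d), $f_i$ exceeds its mean by more than $(2\mu L/\tau)\sqrt{6\log n}$ with probability at most $n^{-3}$. A union bound over $i$ gives \eqref{eq:step2}.
\end{proof}

We now choose the parameters of the iteration. Let $\Lambda=8L$, and distinguish two cases.
\begin{enumerate}
\item If $\mu\le10^{-8}L^{-4}\log^{-3/2}n$, let $a_0=200\log\Lambda$.
\item Otherwise $\mu\le n^{-\gamma}$, which forces $L\ge n^{\gamma/5}$ for large $n$. Let $a_0=200\log(8n)$.
\end{enumerate}
In both cases,
\begin{equation}
\label{eq:a0}
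a_0\le\min\{200\log(8n),\,(1000/\gamma)\log\Lambda\}.
\end{equation}
Set $\tau_t=\Lambda^{-t}/100$ and $a_t=a_0\Lambda^{4t}$. Let $t_*$ be the least $t\ge0$ with $a_t\ge\log n$. In the second case $t_*=0$.

\begin{lemma}
\label{lem:induction}
For $0\le t\le t_*$, every set $A$ with $\sigma(A)\le\tau_t/\sqrt{a_t}$ satisfies $\omega(A)\le2\tau_t$.
\end{lemma}

\begin{proof}
We use downward induction on $t$. For $t=t_*$, the claim follows from \eqref{eq:crude}. Let $t<t_*$. Then we are in the first case, and $a_t<\log n$. Apply Lemma~\ref{lem:step} with $\tau=\tau_t$ and $\sigma_0=\tau_t/\sqrt{a_t}$. We check that each of the two terms in \eqref{eq:step2} is at most
\[
\frac{\tau_{t+1}}{2\sqrt{a_{t+1}}}=\frac{1}{200\sqrt{a_0}\,\Lambda^{3t+3}}.
\]
For the first term, $a_0=200\log\Lambda\ge400$ implies $a_0/32\ge\log(200\sqrt{a_0})$ and $a_0/32\ge4\log\Lambda$. Since $a_t\ge(t+1)a_0$, we get
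\[
a_t/16\ge\log(200\sqrt{a_0})+4(t+1)\log\Lambda,
\]
which suffices because $\sqrt L\le\Lambda$. The second term equals $500\mu L\Lambda^t\sqrt{\log n}$. Its ratio to the required bound is
\[
10^5\mu L\Lambda^3\cdot\Lambda^{4t}\sqrt{a_0\log n}\le512\cdot10^5\,\mu L^4\log^{3/2}n\le1,
\]
where we used $\Lambda^{4t}\sqrt{a_0}\le a_t<\log n$.

Thus $\sigma(A')\le\tau_{t+1}/\sqrt{a_{t+1}}$ with probability at least $1-n^{-2}$. We use the induction hypothesis on this event and \eqref{eq:crude} on its complement. Then \eqref{eq:step1} gives
\[
\omega(A)\le\tau_t+2L\big(2\tau_{t+1}+2n^{-2}\sqrt{\log n}\big)\le\frac32\tau_t+\frac{4\sqrt{\log n}}{n}.
\]
Since $\tau_t\ge(\log n)^{-1/4}/100$, the right side is at most $2\tau_t$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inc}]
If $\mu=0$, then $\cM=\{0\}$, so assume that $\mu>0$. By \eqref{eq:a0}, a small enough absolute constant $c$ ensures that $q\le\tau_0^2/(4La_0)$. Let $S$ be $q$-random, and put $X_i=\sum_{j\in S}H_{ij}^2$. This is a sum of independent variables in $[0,\mu^2]$, with mean at most $qL$. Using $\exp(r)\le1+2r$ on $[0,1]$, we get $\E\exp(X_i/\mu^2)\le\exp(2qL/\mu^2)$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,
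\[
\sigma(S)^2\le2qL+3\mu^2\log n\le\tau_0^2/a_0.
\]
The last inequality holds for large $n$, because $a_0=O(\log n)$ and $\mu=o(1/\log n)$.

Lemma~\ref{lem:induction} and \eqref{eq:crude} now give $\E\,\omega(S)\le2\tau_0+2n^{-2}\sqrt{\log n}\le0.03$. Conditioning on the signs of $g$ and applying Jensen's inequality shows that $\E F(\zeta_S)\le\sqrt{\pi/2}\;\E\,\omega(S)$. By Lemma~\ref{lem:sym},
\[
\E Z(S)\le q+0.06\sqrt{\pi/2}\le1/8.
\]
Finally, $Z(S)$ is the value of the convex function $\xi\mapsto\max_{x\in\cK}\sum_j\xi_j|x_j|$ at the indicator vector of $S$. By \eqref{eq:reflect}, every $x\in\cK$ has $\|x\|_2^2\le\|x\|_1\|x\|_\infty\le\mu$, so this function is $\sqrt\mu$-Lipschitz. Proposition~\ref{prop:tools}(d) yields
\[
\PP\{Z(S)>1/4\}\le\exp(-1/(128\mu))\le n^{-10}
\]
for large $n$. The claim about recall follows from Proposition~\ref{prop:recall}.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}: Tightness of the error rate}
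\label{sec:tight}

Let $r=\lfloor1/(10\alpha^2)\rfloor$. Since $\alpha\le1/4$, we have $r\ge1$ and $r\ge1/(20\alpha^2)$. Put
\[
k=\Big\lceil\frac{8\log n}{r\log(1/\eps)}\Big\rceil,\qquad \ell=rk.
\]
Choose $\lfloor n/(k+\ell)\rfloor$ disjoint blocks of $k+\ell$ coordinates. On each block, place a vector with $k$ {\em heavy} entries equal to $2r$ and $\ell$ {\em light} entries equal to $1$. Let $\cM$ be the span of these vectors. Its minimum distance is $k+\ell=O(\log n)$.

Suppose that a set $A$ contains at most half of the light coordinates of each block. Then every $x\in\cM$ satisfies
\[
\|x_{A^c}\|_2^2\ge\frac{\ell/2}{\ell+4r\ell}\|x\|_2^2\ge\frac{\|x\|_2^2}{10r}\ge\alpha^2\|x\|_2^2.
\]
Since $\eps\le1/16$, an $\eps$-random set fails this condition with probability at most $n2^\ell\eps^{\ell/2}\le n\eps^{\ell/4}\le1/n$. So $\cM$ is $(\eps,\alpha,1/n)$-stable.

On the other hand, $q\ge\eps^{r/16}$. A $q$-random set therefore contains all heavy coordinates of a given block with probability $q^k\ge\eps^{r/16}n^{-1/2}$. There are $\Omega(n/\log n)$ blocks and these events are independent, so one of them occurs with probability $1-o(1)$. Let $u\in\cM$ be the vector of such a block, and let $e$ be its heavy part. Then $\|e-u\|_1=\ell<2\ell=\|e-0\|_1$. This proves the theorem.\qed

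\bigskip
\noindent{\bf Concluding remarks.} For every subspace dataset, stable recovery from a constant fraction of random erasures implies neurally feasible correction of a constant fraction of random errors. We have not optimized the constants, and the rates that the proofs give are far below those seen in experiments. It remains open whether incoherent tight frames attain the exact Gaussian threshold, as \cite{MJGD13} suggests. Theorem~\ref{thm:tight} concerns $\ell_1$ decoding only, and another local algorithm might achieve an error rate polynomial in $\alpha$ and $\eps$. Our guarantee for dense noise is in the $\ell_1$ norm, and it would be interesting to obtain one in the Euclidean norm. Finally, our network has $n$ nodes but up to $n^2$ weights. A general subspace has this order of parameters, but for datasets with sparse constraints one would like to keep the sparse networks of \cite{MR17}.

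\appendix

\section{Probabilistic tools}
\label{app:tools}

We collect the published inequalities used above. Part (e) is needed only for Corollary~\ref{cor:spread}.

\begin{proposition}
\label{prop:tools}
Let $g$ and $g'$ be independent standard Gaussian vectors in $\R^n$, and let $F$ be a seminorm on $\R^n$.
\begin{enumerate}
\item[(a)] {\rm (Borell's lemma \cite{Bor74}.)} If $\tau>0$ and $\theta=\PP\{F(g)\le\tau\}>1/2$, then for all $r\ge1$,
\[
\PP\{F(g)>r\tau\}\le\theta\Big(\frac{1-\theta}{\theta}\Big)^{(1+r)/2}.
\]

\item[(b)] {\rm (Contraction principle \cite[Theorem 4.12 and its proof]{LT91}.)} Let $\mathcal T\subseteq\R^n$ be bounded, let $\zeta$ be uniform in $\{\pm1\}^n$, and let $\Psi$ be convex and nondecreasing. Then
\[
\E\,\Psi\Big(\sup_{x\in\mathcal T}\sum_j\zeta_j|x_j|\Big)\le\E\,\Psi\Big(\sup_{x\in\mathcal T}\sum_j\zeta_jx_j\Big).
\]

\item[(c)] {\rm (Maurey--Pisier inequality \cite[Theorem 2.2]{Pis86}.)} If $\Phi:\R^n\to\R^n$ is Lipschitz, with almost everywhere derivative $\Phi'$, then
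\[
\E F\big(\Phi(g)-\E\Phi(g)\big)\le\frac\pi2\,\E F\big(\Phi'(g)\,g'\big).
\]

\item[(d)] {\rm (Concentration \cite[Theorems 5.6 and 6.10]{BLM13}.)} Let $f:\R^n\to\R$ be $\lambda$-Lipschitz for the Euclidean norm. Suppose that either $X=g$, or $f$ is convex and $X$ has independent coordinates in $[0,1]$. Then for all $r>0$,
\[
\PP\{f(X)>\E f(X)+r\}\le\exp(-r^2/(2\lambda^2)).
\]

\item[(e)] {\rm (Selector theorem of Park and Pham \cite{PP24}.)} There is an absolute constant $K\ge1$ with the following property. Let $\mathcal T\subseteq[0,\infty)^n$ and $Z(S)=\sup_{x\in\mathcal T}\sum_{j\in S}x_j$. Let $X$ be $p$-random, with $0<\E Z(X)<\infty$. Then there is a family $\cG$ of subsets of $[n]$ with $\sum_{J\in\cG}p^{|J|}\le1/2$ such that every $S$ with $Z(S)\ge K\,\E Z(X)$ contains a member of $\cG$.
\end{enumerate}
\end{proposition}

\end{document}
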